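\documentclass[11pt,reqno,letterpaper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert_2}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title[A JL lemma for bounded-degree graphs]
{A Sharp Johnson--Lindenstrauss Lemma for Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
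Suppose that a Euclidean point set of aspect ratio $\Phi$ is to be mapped to low dimension, and that only the distances along the edges of a graph of maximum degree $\Delta$ must be preserved. Jain and Tu asked whether distortion $1+\eps$ is then possible in a dimension independent of the number of points. We prove that dimension $O(\Phi^2\eps^{-2}\log(1+\eps\Delta))$ suffices. Moreover, for every fixed $\Phi\geq2$, all $20\leq\Delta<n$, and all $\eps$ below a universal constant, the optimal dimension for $n$ points is
\[
 \Theta\left(\frac{\log\bigl(1+\min\{\eps\Delta,\ \eps^2\sqrt{n\Delta}\}\bigr)}{\eps^2}\right).
\]
For the complete graph this is the formula conjectured by Larsen and Nelson and proved by Jain. The bound independent of $n$ follows from a Beck--Fiala type theorem for semidefinite rank reduction.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

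Let $X$ be a finite subset of Euclidean space and let $G$ be a graph on $X$. A map $f:X\to\R^r$ has \emph{distortion at most $1+\eps$ on $G$} if, after rescaling $f$,
\begin{equation}\label{eq:distortion}
 \norm{x-y}\leq\norm{f(x)-f(y)}\leq(1+\eps)\norm{x-y}
 \qquad\text{for every edge }xy\text{ of }G.
\end{equation}
We study how small $r$ can be when $G$ is sparse.

For the complete graph on $n$ points, the Johnson--Lindenstrauss lemma \cite{JL} gives $r=O(\eps^{-2}\log n)$, and the optimal order is now known to be
\begin{equation}\label{eq:complete}
 \Theta\bigl(\eps^{-2}\log(1+\eps^2n)\bigr).
\end{equation}
Larsen and Nelson \cite{LN} conjectured this formula and proved the lower bound for most $\eps$. Alon and Klartag \cite{AK} completed the lower bound, and Jain \cite{Jain} recently proved the upper bound.

If $G$ has maximum degree $\Delta$, one may hope to replace $n$ by $\Delta$. Local questions of this kind go back to Abraham, Bartal, and Neiman \cite{ABN}. Positive results were obtained in \cite{ABN,BRS} when the pairs to be preserved are near neighbors in the metric. For arbitrary graphs, the general results have been negative. Schechtman and Shraibman \cite{SS} showed that $\Omega(\log n)$ dimensions can be necessary for a cubic graph if $f$ is also forbidden to contract nonedges. Jain and Tu \cite[Corollary~3.6]{JT} removed this extra requirement and found graphs of maximum degree three which need $\Omega(\eps^{-2}\log n)$ dimensions.

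In the latter examples the \emph{aspect ratio} of $X$, its diameter divided by its minimum distance, grows with $n$. Jain and Tu asked \cite[Question~3.8]{JT} whether this is unavoidable: does a dimension depending only on $\eps$, $\Delta$, and the aspect ratio $\Phi$ always suffice? They noted that this holds for $\Phi=1$, where $X$ is a regular simplex and one can identify the points in each class of a proper coloring of $G$.

\medskip

We answer their question affirmatively.

\begin{theorem}\label{thm:main}
There is a universal constant $C>0$ with the following property. Let $0<\eps<1/2$, let $X\subseteq\R^d$ be a finite set of aspect ratio at most $\Phi$, and let $G$ be a graph on $X$ of maximum degree at most $\Delta$, where $\Delta\geq1$. Then there is a map $f:X\to\R^r$ with distortion at most $1+\eps$ on $G$, where
\[
 r\leq C\,\Phi^2\,\frac{\log(1+\eps\Delta)}{\eps^2}.
\]
\end{theorem}

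In view of \eqref{eq:complete}, one might expect $\eps^2\Delta$ inside the logarithm. Our second result shows that $\eps\Delta$ is correct, and determines how the two formulas meet. Let $r_\Phi(n,\Delta,\eps)$ be the least dimension that suffices for all $X$ and $G$ as in Theorem~\ref{thm:main} with $\abs X\leq n$ and $d$ arbitrary.

\begin{theorem}\label{thm:sharp}
There is a universal constant $\eps_0>0$ such that, for all $20\leq\Delta<n$, $0<\eps\leq\eps_0$, and $\Phi\geq2$,
\begin{equation}\label{eq:sharp}
 r_\Phi(n,\Delta,\eps)
 =\Theta_\Phi\left(\frac{\log\bigl(1+\min\{\eps\Delta,\ \eps^2\sqrt{n\Delta}\}\bigr)}{\eps^2}\right).
\end{equation}
If moreover $\eps\leq1/(\Phi^2\Delta)$, then, with universal implied constants,
\begin{equation}\label{eq:sharp-phi}
 r_\Phi(n,\Delta,\eps)=\Theta\left(\min\left\{\frac{\Phi^2\Delta}{\eps},\ \sqrt{n\Delta}\right\}\right).
\end{equation}
\end{theorem}

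\paragraph{\bf Remark.}
{(i)} Taking $\Delta=n-1$ in \eqref{eq:sharp} gives \eqref{eq:complete}. For fixed $\Delta$, the dimension stops growing once $n\asymp\Delta/\eps^2$. From then on, a graph of degree $\Delta$ is as hard as a complete graph on $\Delta/\eps$ points. In particular, for bounded degree and bounded aspect ratio the worst case is $\Theta(1/\eps)$. The term $\eps^2\sqrt{n\Delta}$ in the upper bound comes from Jain's theorem; Theorem~\ref{thm:main} does not use that theorem.

\smallskip

{(ii)} The map in Theorem~\ref{thm:main} can be found in randomized polynomial time. It cannot in general be linear, even for $\Delta=1$. Indeed, the edge directions of a matching with bounded aspect ratio can form an arbitrarily fine net in a sphere of arbitrarily high dimension.

\smallskip

{(iii)} Maximum degree cannot be replaced by degeneracy. Take the standard basis vectors $e_1,\ldots,e_N$, and for $i<j$ add the point $2e_j-e_i$ and join it to $e_i$ and $e_j$. This graph is $2$-degenerate and the aspect ratio is bounded. But \eqref{eq:distortion} forces $\norm{f(e_i)-f(e_j)}\asymp1$ for all $i\neq j$, so $r=\Omega(\log N)$ by a volume comparison.

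\smallskip

{(iv)} By \eqref{eq:sharp-phi}, the factor $\Phi^2$ in Theorem~\ref{thm:main} cannot be replaced by any function that is $o(\Phi^2)$. We do not determine the dependence on $\Phi$ when $\eps\Phi^2\Delta$ is large.

\medskip

At the cost of a factor $1/\eps$, it is enough to assume that the edges have comparable lengths.

\begin{corollary}\label{cor:edges}
Let $0<\eps<1/2$, and let $G$ be a graph of maximum degree $\Delta\geq1$ on a finite set $X\subseteq\R^d$. If all edges have length in $[1,\Phi]$, then distortion $1+\eps$ on $G$ is attainable in dimension $O(\Phi^2\eps^{-3}\log(1+\eps\Delta))$.
\end{corollary}

\subsection{Rank reduction with sparse constraints}

For vectors $x_1,\ldots,x_n$ and $a\in\R^n$, write
\[
 x(a)=\sum_{i=1}^n a(i)\,x_i .
\]
If $K$ is the Gram matrix of the $x_i$, then $\norm{x(a)}^2=a^{\mathsf T}Ka$. Preserving the norms of $m$ such combinations in dimension $r$ is therefore a matter of satisfying $m$ linear constraints with a positive-semidefinite matrix of rank at most $r$. The general bounds for this problem grow with $m$. Rank $O(\sqrt m)$ suffices for an exact solution \cite{Barvinok,Pataki}, and rank $O(\eps^{-2}\log m)$ for an approximate one \cite{SYZ}. Jain's theorem \cite{Jain} improves the latter to $O(\eps^{-2}\log(2+\eps^4m))$.

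We remove the dependence on $m$ under the hypothesis of the Beck--Fiala theorem \cite{BF}, that each variable occurs in few constraints. A single constraint may involve any number of variables.

\begin{theorem}\label{thm:rank}
Let $x_1,\ldots,x_n$ lie in the Euclidean unit ball of $\R^d$, and let $a_1,\ldots,a_m\in\R^n$ satisfy $\|a_\ell\|_1\leq1$. Suppose that each $i\in[n]$ lies in the support of at most $\Delta$ of the $a_\ell$, where $\Delta$ is a positive integer. Then for all $0<\eps,\tau\leq1$ there are $y_1,\ldots,y_n\in\R^r$, with
\[
 r=O\left(\frac{\log(1+\eps\Delta)}{\eps^2\tau^2}\right),
\]
such that
\[
 \abs{\norm{y(a_\ell)}^2-\norm{x(a_\ell)}^2}
 \leq\eps\tau\max\{\norm{x(a_\ell)},\tau\}
 \qquad(\ell\leq m).
\]
\end{theorem}

\paragraph{\bf Remark.}
Every combination of norm at least $\tau$ has its squared norm preserved with relative error $\eps$. The case $\eps=1$ gives a statement with no hypothesis on the aspect ratio: for points in the unit ball, all edge lengths can be preserved up to additive error $\tau$ in dimension $O(\tau^{-2}\log(1+\Delta))$.

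\subsection{Inner products and sparse semidefinite programs}

The case $\tau=1$ yields a low-rank completion theorem.

\begin{corollary}\label{cor:gram}
Let $K$ be a positive-semidefinite $n\times n$ matrix with diagonal entries at most $1$, let $G$ be a graph on $[n]$ of maximum degree $\Delta\geq1$, and let $0<\eps\leq1$. There is a positive-semidefinite matrix $K'$ of rank $O(\eps^{-2}\log(1+\eps\Delta))$ such that $|K'_{ij}-K_{ij}|\leq\eps$ whenever $i=j$ or $ij$ is an edge of $G$.
\end{corollary}

\begin{proof}
Write $K_{ij}=\ip{x_i}{x_j}$. Apply Theorem~\ref{thm:rank}, with $\tau=1$ and accuracy $\eps/3$, to the vectors $e_i$ for $i\in[n]$ and $(e_i-e_j)/2$ for the edges $ij$. Each index occurs at most $\Delta+1$ times. Let $K'$ be the Gram matrix of the $y_i$, and use
\[
 \ip{y_i}{y_j}=\tfrac12\norm{y_i}^2+\tfrac12\norm{y_j}^2-2\norm{\tfrac12(y_i-y_j)}^2.\qedhere
\]
\end{proof}

Consequently, consider a semidefinite program over unit vectors in which each vector interacts with at most $\Delta$ others. Every feasible solution can be replaced by one whose rank is independent of the size of the program, while each inner product that the program uses changes by at most $\eps$.

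\subsection{Proof overview}\label{sec:overview}

We describe the proof of Theorem~\ref{thm:rank} for the edges of a graph and $\tau=1$. A Gaussian projection can be viewed as the endpoint of a random walk in which, at each small time step, every $y_i$ is moved by the image of $x_i$ under a common random matrix. The squared length of an edge is then the sum of two parts. The sum of the squared increments obeys the law of large numbers, so its error disappears as the step size tends to zero, however many edges there are. The entire $\log n$ comes from the other part, the cross terms between each increment and the current edge vector.

We charge each cross term to the endpoint whose motion produces it. A vertex thus keeps at most $\Delta$ running totals, and it can hold any of them constant by projecting \emph{its own} increment orthogonally to the corresponding edge. The neighbors are not involved. Removing $q$ of the $r$ directions changes the sum of the squared increments by only $O(q/r)$. Freezing all $\Delta$ totals already gives $r=O(\Delta/\eps)$. Adding length through small perturbations normal to the current configuration is the idea behind Nash's $C^1$ embedding theorem \cite{Nash}.

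To obtain a logarithmic dependence on $\Delta$, a vertex freezes only its $q$ largest totals. It also cancels the first-order change in the sum of the hyperbolic cosines of all its totals. This potential then grows only through its second-order term, which again obeys the law of large numbers. As a result every total, at every vertex, is $O(\sqrt{\log(2\Delta/q)/r})$. The error is
\[
 O\left(\frac qr+\sqrt{\frac{\log(2\Delta/q)}{r}}\right),
\]
and the choice $q\asymp1/\eps$ explains the term $\log(1+\eps\Delta)$.

Random walks with frozen constraints were used in discrepancy theory by Lovett and Meka \cite{LM}, and were brought to dimension reduction by Jain \cite{Jain}, who walks in the space of symmetric matrices. Freezing the heaviest constraints together with the gradient of an exponential potential is a device from the discrepancy algorithm of Levy, Ramadas, and Rothvoss \cite{LRR}. Here it is run separately at each vertex.

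For the lower bound, we split each point of a hard instance for the complete graph into $M$ copies, each responsible for about $\Delta$ of its distances. Jain and Tu \cite{JT} also split points, using trees of very short edges. We instead tie the copies together with squares arranged along an expander. This keeps the aspect ratio bounded and forces a typical copy to lie within $O(\sqrt\eps/\Phi)$ of the mean of the copies. Movements of this size do not help the embedding as long as $M$ is a small multiple of $1/\eps$, or of $\Phi^2/\eps$ in the setting of \eqref{eq:sharp-phi}.

\subsection{Notation}
We write $[N]=\{1,\ldots,N\}$ and use natural logarithms. The Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ stand for positive universal constants that may change between occurrences. The constants implicit in $O$, $\Omega$, $\Theta$, $\lesssim$, and $\asymp$ are universal unless a subscript indicates otherwise.

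\section{Dimension reduction from sparse rank reduction}\label{sec:reduction}

This section derives the remaining upper bounds of the introduction from Theorem~\ref{thm:rank}.

\begin{proof}[Proof of Theorem~\ref{thm:main} given Theorem~\ref{thm:rank}]
Scale and translate $X=\{x_1,\ldots,x_n\}$ so that it has diameter $1$ and contains the origin. To each edge $x_ix_j$ associate $a=(e_i-e_j)/2$. Then $\norm{x(a)}\geq1/(2\Phi)$. Theorem~\ref{thm:rank}, with $\tau=1/(2\Phi)$ and accuracy $\eps/2$, gives a map $x_i\mapsto y_i$ of the required dimension which multiplies each squared edge length by a factor in $[1-\eps/2,1+\eps/2]$. Its distortion on $G$ is at most $\sqrt{(2+\eps)/(2-\eps)}\leq1+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edges} given Theorem~\ref{thm:rank}]
As in \cite{BRS}, we first make the configuration bounded. Let $\rho=\Phi/\sqrt\eps$. The Gaussian kernel is positive definite \cite{Schoenberg}, so there are unit vectors $\widetilde x$, for $x\in X$, with $\ip{\widetilde x}{\widetilde y}=\exp(-\norm{x-y}^2/(2\rho^2))$. Since $s-s^2/2\leq1-e^{-s}\leq s$ for $s\geq0$, every edge satisfies
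\[
 (1-\eps/4)\norm{x-y}^2\leq\rho^2\norm{\widetilde x-\widetilde y}^2\leq\norm{x-y}^2.
\]
In particular $\norm{\widetilde x-\widetilde y}/2\geq1/(3\rho)$. Apply Theorem~\ref{thm:rank} to the vectors $\widetilde x$ as above, with $\tau=1/(3\rho)$ and accuracy $\eps/2$. The squared distortion is at most $(1+\eps/2)/((1-\eps/2)(1-\eps/4))\leq(1+\eps)^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sharp}]
The graph has $m\leq n\Delta/2$ edges. By \cite{Barvinok,Pataki}, a system of $m$ linear equations with a positive-semidefinite solution has such a solution of rank at most $\sqrt{2m}$. Hence
\begin{equation}\label{eq:exact}
 r_\Phi(n,\Delta,\eps)\leq\sqrt{n\Delta}.
\end{equation}
Together with Theorem~\ref{thm:main}, this gives the upper bound in \eqref{eq:sharp-phi}.

By \cite[Theorem~1.2]{Jain}, for any $m$ unit vectors in $\R^{2k}$ there is a linear map to $\R^k$ which changes each squared norm by at most $C\sqrt{\log(2+m/k^2)/k}$. Let $k_0=\lceil A\eps^{-2}\log(2+\eps^4m)\rceil$, with $A$ a large constant. Starting from a sufficiently large $j$ and descending to $j=0$, apply this result with $k=2^jk_0$ to the normalized current edge vectors. Since $m/k_0^2\leq\eps^4m$, the relative errors sum to $O(\eps/\sqrt A)$. So dimension $k_0$ suffices. Using this bound when $\eps^2\sqrt{n\Delta}\geq1$ and \eqref{eq:exact} otherwise, we get
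\[
 r_\Phi(n,\Delta,\eps)\lesssim\eps^{-2}\log\bigl(1+\eps^2\sqrt{n\Delta}\bigr).
\]
The minimum of this and the bound of Theorem~\ref{thm:main} gives the upper bound in \eqref{eq:sharp}.
\end{proof}

\section{Proof of the rank-reduction theorem}\label{sec:rank}

In this section and the next, we keep the hypotheses of Theorem~\ref{thm:rank}. Put
\[
 S_i=\{\ell:a_\ell(i)\neq0\},
 \qquad
 \lambda_\ell=\max\{\norm{x(a_\ell)},\tau\}.
\]
After discarding unused indices, we have $1\leq\abs{S_i}\leq\Delta$ for all $i$.

A \emph{walk} of length $T$ consists of vectors $y_i^t\in\R^r$, for $i\in[n]$ and $0\leq t\leq T$, with $y_i^0=0$. Its increments, directions, and running totals are
\begin{equation}\label{eq:totals}
 h_i^t=y_i^{t+1}-y_i^t,
 \qquad
 u_\ell^t=\frac{y^t(a_\ell)}{\max\{2\lambda_\ell,\norm{y^t(a_\ell)}\}},
 \qquad
 Z_{i\ell}^t=\sum_{s<t}\ip{h_i^s}{u_\ell^s}.
\end{equation}
Note that $\norm{u_\ell^t}\leq1$. The next proposition, proved in Section~\ref{sec:walk}, supplies a walk with nearly the right squared increments and small totals.

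\begin{proposition}\label{prop:walk}
Let $r\geq1$ and $1\leq q\leq\Delta$ be integers. Set $b=4\sqrt{\log(2\Delta/q)/r}$ if $q<\Delta$, and $b=0$ if $q=\Delta$. There is a walk in $\R^r$, of some length $T$, such that
\begin{align}
 \Bigl|\sum_{t<T}\norm{h^t(a_\ell)}^2-\norm{x(a_\ell)}^2\Bigr|&\leq\frac{5q}{r}
 &&(\ell\leq m),\label{eq:variation}\\
 \abs{Z_{i\ell}^t}&\leq b
 &&(i\leq n,\ \ell\in S_i,\ t\leq T).\label{eq:barrier}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rank} given Proposition~\ref{prop:walk}]
Take
\[
 q=\min\{\Delta,\lceil1/\eps\rceil\},
 \qquad
 r=\left\lceil\frac{2^{11}\log(1+\eps\Delta)}{\eps^2\tau^2}\right\rceil.
\]
The quantity being rounded is at least $1$, so $r$ has the required order. We have $\eps q\leq2\min\{\eps\Delta,1\}\leq3\log(1+\eps\Delta)$. If $q<\Delta$, then $q\geq1/\eps$, and so $\log(2\Delta/q)\leq\log(2\eps\Delta)\leq2\log(1+\eps\Delta)$. These estimates give
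\begin{equation}\label{eq:parameters}
 \frac{5q}{r}\leq\frac{\eps\tau^2}{2},
 \qquad
 4b\leq\frac{\eps\tau}{2}.
\end{equation}

Consider the walk from Proposition~\ref{prop:walk}, and fix $\ell$. We show by induction on $t\leq T$ that $\norm{y^t(a_\ell)}\leq2\lambda_\ell$. If this holds at all times $s<t$, then $y^s(a_\ell)=2\lambda_\ell u_\ell^s$ at those times. Expanding the square gives
\begin{equation}\label{eq:expansion}
\begin{split}
 \norm{y^t(a_\ell)}^2
 &=\sum_{s<t}\norm{h^s(a_\ell)}^2+2\sum_{s<t}\ip{h^s(a_\ell)}{y^s(a_\ell)}\\
 &=\sum_{s<t}\norm{h^s(a_\ell)}^2+4\lambda_\ell\sum_{i=1}^na_\ell(i)Z_{i\ell}^t.
\end{split}
\end{equation}
By \eqref{eq:barrier}, \eqref{eq:parameters}, and $\|a_\ell\|_1\leq1$, the last term has absolute value at most $\eps\tau\lambda_\ell/2$. By \eqref{eq:variation} and \eqref{eq:parameters}, the first sum is at most $\lambda_\ell^2+\eps\tau^2/2$. Thus $\norm{y^t(a_\ell)}^2\leq2\lambda_\ell^2$, which completes the induction.

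It follows that \eqref{eq:expansion} holds at $t=T$. With $y_i=y_i^T$, we obtain
\[
 \abs{\norm{y(a_\ell)}^2-\norm{x(a_\ell)}^2}
 \leq\frac{\eps\tau^2}{2}+\frac{\eps\tau\lambda_\ell}{2}
 \leq\eps\tau\lambda_\ell.\qedhere
\]
\end{proof}

\section{Construction of the walk}\label{sec:walk}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Set
\[
 \Lambda=\log\frac{2\Delta}{q},
 \qquad
 \theta=\sqrt{r\Lambda},
 \qquad
 T=\left\lceil2(m+n+\Lambda)d^2r^2\right\rceil.
\]
Since $\Lambda\geq\log2>1/2$, we have
\begin{equation}\label{eq:step}
 \theta\sqrt{d/T}\leq1,
 \qquad
 \sqrt{d/T}\leq\sqrt{\Lambda/r}.
\end{equation}
For $0\leq t<T$, let $\xi_t$ be uniform on $\{-1,1\}^d$ and let $g_t$ be uniform on $\{-r^{-1/2},r^{-1/2}\}^r$, all independent. Write $\E_t$ for expectation conditional on $(\xi_s,g_s)_{s<t}$.

\medskip
\paragraph{\bf One step of the walk.}
Suppose that the walk is defined up to time $t$, so that $u_\ell^t$ and $Z_{i\ell}^t$ are given by \eqref{eq:totals}. For each $i$, let $J_i^t$ consist of the $\min\{q,\abs{S_i}\}$ indices $\ell\in S_i$ with the largest values of $|Z_{i\ell}^t|$, breaking ties by a fixed rule. Let $Q_i^t$ be the orthogonal projection of $\R^r$ onto the span of the vectors
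\[
 u_\ell^t\quad(\ell\in J_i^t)
 \qquad\text{and}\qquad
 \sum_{\ell\in S_i}\sinh(\theta Z_{i\ell}^t)\,u_\ell^t.
\]
Then $\rank Q_i^t\leq q+1$. Define the next increment by
\[
 h_i^t=\frac{\ip{\xi_t}{x_i}}{\sqrt T}\,(I-Q_i^t)g_t.
\]
We have $\norm{h_i^t}\leq\sqrt{d/T}$, and by construction
\begin{equation}\label{eq:orthogonality}
 \ip{h_i^t}{u_\ell^t}=0\quad(\ell\in J_i^t),
 \qquad
 \sum_{\ell\in S_i}\sinh(\theta Z_{i\ell}^t)\ip{h_i^t}{u_\ell^t}=0.
\end{equation}

\medskip
\paragraph{\bf Second moments.}
The covariance matrices of $\xi_t$ and $g_t$ are $I$ and $I/r$, and the projections are determined by the past. Therefore
\[
 T\,\E_t\norm{h^t(a_\ell)}^2
 =\sum_{i,j}a_\ell(i)a_\ell(j)\ip{x_i}{x_j}\,
 \frac{\tr\bigl((I-Q_i^t)(I-Q_j^t)\bigr)}{r}.
\]
The trace equals $r-\tr Q_i^t-\tr Q_j^t+\tr(Q_i^tQ_j^t)$. Since $0\leq\tr(Q_i^tQ_j^t)\leq\tr Q_i^t$, it lies in $[r-2(q+1),r]$. Using $\|a_\ell\|_1\leq1$ and $\abs{\ip{x_i}{x_j}}\leq1$, we conclude that
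\begin{equation}\label{eq:mean}
 \abs{T\,\E_t\norm{h^t(a_\ell)}^2-\norm{x(a_\ell)}^2}\leq\frac{2(q+1)}{r}.
\end{equation}

Next define, for each $i$,
\[
 \Psi_i^t=\sum_{\ell\in S_i}\cosh(\theta Z_{i\ell}^t),
 \qquad
 V_i^t=\frac1{\Psi_i^t}\sum_{\ell\in S_i}\cosh(\theta Z_{i\ell}^t)\ip{h_i^t}{u_\ell^t}^2.
\]
The weights in $V_i^t$ are determined by the past and sum to $1$. Also,
\[
 \E_t\ip{h_i^t}{u_\ell^t}^2=\frac{\norm{x_i}^2\norm{(I-Q_i^t)u_\ell^t}^2}{rT}\leq\frac1{rT}.
\]
Hence $\E_tV_i^t\leq1/(rT)$.

\medskip
\paragraph{\bf Choice of a realization.}
Let $(W_t)_{t<T}$ be any of the $m+n$ sequences $(\norm{h^t(a_\ell)}^2)_{t<T}$ and $(V_i^t)_{t<T}$. Then $0\leq W_t\leq d/T$. The martingale differences $W_t-\E_tW_t$ are orthogonal, so their sum has variance at most $d^2/T$. By Chebyshev's inequality,
\[
 \Bigl|\sum_{t<T}(W_t-\E_tW_t)\Bigr|\leq\frac1r
\]
holds for all $m+n$ sequences with probability at least $1-(m+n)d^2r^2/T\geq1/2$. Fix an outcome for which this happens. Then \eqref{eq:mean} gives \eqref{eq:variation}, because $2q+3\leq5q$. We also have
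\begin{equation}\label{eq:V}
 \sum_{t<T}V_i^t\leq\frac2r\qquad(i\leq n).
\end{equation}
The rest of the proof is deterministic.

\medskip
\paragraph{\bf Bounding the totals.}
For real $z$ and $\abs s\leq1$, the addition formula gives
\[
 \cosh(z+s)-\cosh z-s\sinh z
 \leq\bigl(e^{\abs s}-1-\abs s\bigr)\cosh z
 \leq s^2\cosh z.
\]
By \eqref{eq:step}, we may apply this with $z=\theta Z_{i\ell}^t$ and $s=\theta\ip{h_i^t}{u_\ell^t}$. When we sum over $\ell\in S_i$, the linear terms cancel by \eqref{eq:orthogonality}, leaving
\[
 \Psi_i^{t+1}\leq\Psi_i^t\,(1+\theta^2V_i^t).
\]
Since $\Psi_i^0=\abs{S_i}\leq\Delta$, it follows from \eqref{eq:V} that
\[
 \Psi_i^t\leq\Delta e^{2\theta^2/r}=\Delta e^{2\Lambda}
 \qquad(t\leq T).
\]

Fix $i$, $\ell\in S_i$, and $t<T$. If $\ell\in J_i^t$, then $Z_{i\ell}^{t+1}=Z_{i\ell}^t$ by \eqref{eq:orthogonality}. When $q=\Delta$ this is always the case, and all totals remain zero. If $\ell\notin J_i^t$, then $q$ terms of $\Psi_i^t$ are at least $\cosh(\theta Z_{i\ell}^t)$. Hence
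\[
 e^{\theta|Z_{i\ell}^t|}\leq\frac{2\Psi_i^t}{q}\leq e^{3\Lambda},
\]
and \eqref{eq:step} gives
\[
 |Z_{i\ell}^{t+1}|\leq\frac{3\Lambda}{\theta}+\sqrt{\frac dT}\leq4\sqrt{\frac\Lambda r}=b.
\]
Since $Z_{i\ell}^0=0$, induction on $t$ proves \eqref{eq:barrier}.
\end{proof}

\section{The matching lower bound}\label{sec:lower}

It remains to prove the lower bounds in Theorem~\ref{thm:sharp}. They rest on the following way of simulating a complete graph by a sparse one.

\begin{proposition}\label{prop:split}
Let $\Phi\geq2$ and $0<\eps<1/2$. Let $N=pM$, partition $[N]$ into sets $I_1,\ldots,I_M$ of size $p$, and let $H$ be a graph on $[M]$ of maximum degree $\Delta_H$. Suppose that
\begin{equation}\label{eq:budget}
 4pM^2\leq n,
 \qquad
 4p+4\Delta_H+1\leq\Delta,
\end{equation}
and put $r=r_\Phi(n,\Delta,\eps)$. For any $z_1,\ldots,z_N$ in a Euclidean unit ball, there are vectors $F_{i\beta}\in\R^r$, for $i\in[N]$ and $\beta\in[M]$, with the following properties.
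\begin{enumerate}
\item[(a)] If $(i,\gamma)$ and $(j,\gamma')$ both lie in $(I_\alpha\times\{\beta\})\cup(I_\beta\times\{\alpha\})$ for some $\alpha,\beta$, then
\[
 \abs{\ip{F_{i\gamma}}{F_{j\gamma'}}-\ip{z_i}{z_j}}\leq18\eps.
\]
\item[(b)] If $\beta\gamma$ is an edge of $H$, then $\norm{F_{i\beta}-F_{i\gamma}}\leq10\sqrt\eps/\Phi$ for every $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first define a set of \emph{sites}, each site $s$ having a position $z(s)$. For every $(i,\beta)\in[N]\times[M]$ there is a site at position $z_i$. For every unordered pair $\alpha,\beta\in[M]$, possibly equal, there is a site $o_{\alpha\beta}=o_{\beta\alpha}$ at position $0$. There are at most $2pM^2$ sites, and they are partitioned into the blocks
\[
 \{o_{\alpha\beta}\}\cup(I_\alpha\times\{\beta\})\cup(I_\beta\times\{\alpha\}).
\]
Link any two sites in the same block. For each edge $\beta\gamma$ of $H$, also link $(i,\beta)$ to $(i,\gamma)$ for all $i$, and $o_{\alpha\beta}$ to $o_{\alpha\gamma}$ for all $\alpha$. Each site has at most $2p+2\Delta_H$ links.

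Let $\sigma=2/\Phi\leq1$, and let $(e_s)$ be orthonormal vectors orthogonal to all the $z_i$. The set $X$ consists of the two points $s^\pm=z(s)\pm\sigma e_s$ for each site $s$. Its squared distances lie in $[2\sigma^2,4+2\sigma^2]$, so its aspect ratio is at most $\sqrt{\Phi^2/2+1}\leq\Phi$. Let $G$ contain the edge $s^+s^-$ for every site, and all four edges between $\{s^+,s^-\}$ and $\{t^+,t^-\}$ whenever $s$ and $t$ are linked. By \eqref{eq:budget}, we have $\abs X\leq n$ and $G$ has maximum degree at most $\Delta$. So there is $f:X\to\R^r$ satisfying \eqref{eq:distortion}.

Let $m(s)$ be the midpoint of $f(s^+)$ and $f(s^-)$. Then
\[
 \norm{m(s)-m(t)}^2
 =\frac14\sum_{\eta,\eta'\in\{+,-\}}\bigl\|f(s^\eta)-f(t^{\eta'})\bigr\|_2^2
 -\frac14\norm{f(s^+)-f(s^-)}^2-\frac14\norm{f(t^+)-f(t^-)}^2.
\]
If $f$ is replaced by the identity, the first term equals $\norm{z(s)-z(t)}^2+2\sigma^2$, and each subtracted term equals $\sigma^2$. The map $f$ multiplies squared edge lengths by factors in $[1,1+3\eps]$. Hence, for linked sites,
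\begin{equation}\label{eq:midpoints}
 \abs{\norm{m(s)-m(t)}^2-\norm{z(s)-z(t)}^2}
 \leq3\eps\left(\norm{z(s)-z(t)}^2+2\sigma^2\right).
\end{equation}

For $i\in I_\alpha$, set $F_{i\beta}=m(i,\beta)-m(o_{\alpha\beta})$. The right side of \eqref{eq:midpoints} is at most $18\eps$, and at most $9\eps$ if one of the positions is $0$. Polarization within a block gives (a). For linked sites with the same position, \eqref{eq:midpoints} gives $\norm{m(s)-m(t)}\leq\sigma\sqrt{6\eps}$. Using this twice proves (b).
\end{proof}

We will compare the copies $F_{i\beta}$ with their means. Write
\[
 w_i=\frac1M\sum_{\beta=1}^MF_{i\beta},
 \qquad
 v_{i\beta}=F_{i\beta}-w_i.
\]
For $i\in I_\alpha$ and $j\in I_\beta$, property (a) applied to $(i,\beta)$ and $(j,\alpha)$ reads
\begin{equation}\label{eq:decomposition}
 \abs{\ip{w_i}{w_j}+\ip{v_{i\beta}}{F_{j\alpha}}+\ip{w_i}{v_{j\alpha}}-\ip{z_i}{z_j}}\leq18\eps.
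\end{equation}

We also need two results on sketching. Let $B(N,k,\delta)$ be the least number of bits with which any $N$ vectors in the unit ball of $\R^k$ can be encoded so that all their inner products can be recovered to within $\delta$. Put $D(N,\delta)=\delta^{-2}\log(2+\delta^2N)$. For $\delta\geq2/\sqrt N$ and $\delta$ below a universal constant, \cite[Theorem~1.3]{Jain} and \cite[Theorem~2.2]{AK} give, respectively,
\begin{align}
 B(N,N,\delta)&=\Theta\bigl(N\,D(N,\delta)\bigr),\label{eq:sketch-high}\\
 B(N,k,\delta)&=O\left(Nk\log\left(2+\frac{D(N,\delta)}{k}\right)\right)
 \qquad\text{if }\delta^2D(N,\delta)\leq k\leq D(N,\delta).\label{eq:sketch-low}
\end{align}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sharp}]
We use a rank argument for dimensions up to order $\eps^{-2}$, and a counting argument for the logarithmic factor.

\medskip
\paragraph{\bf The rank argument.}
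We claim that
\begin{equation}\label{eq:rank-lower}
 r_\Phi(n,\Delta,\eps)\gtrsim\min\left\{\frac1{\eps^2},\ \frac{\Phi^2\Delta}{\eps},\ \sqrt{n\Delta}\right\}.
\end{equation}
Let $c_0\in(0,1)$ be a small constant, assume $\eps_0\leq c_0$, and take
\[
 p=\left\lfloor\min\left\{\frac{\Delta}{20},\frac{c_0}{\eps^2}\right\}\right\rfloor,
 \qquad
 M=\left\lfloor\min\left\{\frac{c_0}{\eps^2p},\frac{c_0\Phi^2}{\eps},\sqrt{\frac n{4p}}\right\}\right\rfloor.
\]
Both are positive. Once $c_0$ is fixed, either $p\asymp\eps^{-2}$ or $p\asymp\Delta$. In both cases $N=pM$ is at least a constant times the right side of \eqref{eq:rank-lower}.

Let $H$ be an expander on $[M]$ of maximum degree at most $3$, so that
\begin{equation}\label{eq:poincare}
 \sum_\beta\norm{u_\beta}^2\leq C\sum_{\beta\gamma\in E(H)}\norm{u_\beta-u_\gamma}^2
 \qquad\text{whenever }\sum_\beta u_\beta=0.
\end{equation}
Such graphs exist for every $M$: use a cubic expander \cite{HLW} for large even $M$, subdivide one edge for large odd $M$, and use a path for small $M$. Since $4p+13\leq20p\leq\Delta$, the conditions \eqref{eq:budget} hold. Apply Proposition~\ref{prop:split} to orthonormal vectors $z_1,\ldots,z_N$. By (b) and \eqref{eq:poincare},
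\[
 \sum_{i,\beta}\norm{v_{i\beta}}^2\leq CNM\eps/\Phi^2.
\]
By (a), for all $\alpha$ and $\gamma$, the Gram matrix of $(F_{i\gamma})_{i\in I_\alpha}$ has operator norm at most $1+18\eps p$. So, for every $v\in\R^r$,
\[
 \sum_{i\in I_\alpha}\ip{F_{i\gamma}}{v}^2\leq(1+18\eps p)\norm v^2,
 \qquad
 \sum_{i\in I_\alpha}\ip{w_i}{v}^2\leq(1+18\eps p)\norm v^2,
\]
where the second bound follows from the first by convexity. Let $W$ be the Gram matrix of the $w_i$. Using \eqref{eq:decomposition} to bound each entry of $W-I$, we find that
\[
 \|W-I\|_F^2
 \leq C\eps^2N^2+C(1+\eps p)\sum_{i,\beta}\norm{v_{i\beta}}^2
 \leq CN\left(\eps^2N+\frac{M\eps}{\Phi^2}\right)
 \leq Cc_0N,
\]
with $C$ independent of $c_0$. On the other hand $\rank W\leq r$, so $\|W-I\|_F^2\geq N-r$. For small $c_0$ this gives $r\geq N/2$, proving \eqref{eq:rank-lower}.

If $\eps\leq1/(\Phi^2\Delta)$, then $\Phi^2\Delta/\eps\leq\eps^{-2}$, and \eqref{eq:rank-lower} is the lower bound in \eqref{eq:sharp-phi}. Now put
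\[
 L=\min\{\eps\Delta,\ \eps^2\sqrt{n\Delta}\}.
\]
For any constant $L_0$, the bound \eqref{eq:rank-lower} also gives the lower bound in \eqref{eq:sharp} when $L\leq L_0$.

\medskip
\paragraph{\bf The counting argument.}
Suppose that $L>L_0$. Since $r_\Phi$ is nondecreasing in $\Phi$, we may take $\Phi=2$. We will choose small constants $\kappa,\eta\in(0,1/2)$, and then take $L_0$ large and $\eps_0$ small in terms of them. Let
\[
 p=\left\lfloor\frac\Delta{20}\right\rfloor,
 \qquad
 M=\left\lfloor\min\left\{\frac\kappa\eps,\sqrt{\frac n{4p}}\right\}\right\rfloor,
 \qquad
 N=pM,
 \qquad
 D=D(N,\eps).
\]
Then $M\geq1$ and $\eps^2N\geq c\kappa L$. For large $L_0$ we therefore have
\[
 \eps^2N\geq\sqrt L\geq4,
 \qquad
 \eps p\geq1,
 \qquad
 M\leq p.
\]
In particular $D\gtrsim\eps^{-2}\log(1+L)$, and it suffices to prove $r\geq\eta D$.

Let $H$ be the complete graph on $[M]$. Since $M\leq p$, the conditions \eqref{eq:budget} hold. Apply Proposition~\ref{prop:split} to arbitrary $z_1,\ldots,z_N$ in the unit ball of $\R^N$. By (a) and (b), the vectors $F_{i\beta}/2$, $w_i/2$, and $v_{i\beta}/(5\sqrt\eps)$ all lie in the unit ball.

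We now encode the $z_i$. First, store a sketch of $(w_i/2)_{i\leq N}$ with accuracy $\eps$. Next, for each ordered pair $(\alpha,\beta)$, store a sketch with accuracy $\sqrt\eps$ of the $4p$ vectors
\[
 \frac{v_{i\beta}}{5\sqrt\eps},\ \frac{w_i}2\quad(i\in I_\alpha),
 \qquad
 \frac{F_{j\alpha}}2,\ \frac{v_{j\alpha}}{5\sqrt\eps}\quad(j\in I_\beta).
\]
These sketches determine the first three inner products in \eqref{eq:decomposition} to within $4\eps$, $10\eps$, and $10\eps$. They therefore determine every $\ip{z_i}{z_j}$ to within $42\eps$, and so
\begin{equation}\label{eq:encoding}
 B(N,N,42\eps)\leq B(N,r,\eps)+M^2B(4p,4p,\sqrt\eps).
\end{equation}

By \eqref{eq:sketch-high}, the left side is at least $c_1ND$ for a universal constant $c_1>0$. Put $\mu=\eps M\leq\kappa$, so that $\eps p=\eps^2N/\mu$. Again by \eqref{eq:sketch-high}, the last term in \eqref{eq:encoding} is at most
\[
 \frac{CM^2p}{\eps}\log(2+4\eps p)
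 =\frac{CN}{\eps^2}\,\mu\log\left(2+\frac{4\eps^2N}{\mu}\right)
 \leq\frac{CN}{\eps^2}\,\mu\left(\log(2+\eps^2N)+\log\frac4\mu\right)
 \leq C\sqrt\kappa\,ND.
\]
Choose $\kappa$ so that this is at most $c_1ND/2$. Then $B(N,r,\eps)\geq c_1ND/2$.

Suppose that $r<\eta D$. For small $\eps_0$, the integer $k=\lceil\eta D\rceil$ satisfies $\eps^2D\leq k\leq2\eta D$. By monotonicity in the dimension and \eqref{eq:sketch-low},
\[
 B(N,r,\eps)\leq B(N,k,\eps)\leq C\eta\log(2+1/\eta)\,ND.
\]
For a sufficiently small universal $\eta$, this is less than $c_1ND/2$, a contradiction. Hence $r\geq\eta D$, and Theorem~\ref{thm:sharp} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABN}
I.~Abraham, Y.~Bartal, and O.~Neiman, \emph{Local embeddings of metric spaces}, Algorithmica \textbf{72} (2015), 539--606.

\bibitem{AK}
N.~Alon and B.~Klartag, \emph{Optimal compression of approximate inner products and dimension reduction}, Proc. 58th IEEE FOCS, 2017, pp.~639--650.

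\bibitem{BRS}
Y.~Bartal, B.~Recht, and L.~J. Schulman, \emph{Dimensionality reduction: beyond the Johnson--Lindenstrauss bound}, Proc. 22nd ACM--SIAM SODA, 2011, pp.~868--887.

\bibitem{Barvinok}
A.~I. Barvinok, \emph{Problems of distance geometry and convex properties of quadratic maps}, Discrete Comput. Geom. \textbf{13} (1995), 189--202.

\bibitem{BF}
J.~Beck and T.~Fiala, \emph{``Integer-making'' theorems}, Discrete Appl. Math. \textbf{3} (1981), 1--8.

\bibitem{HLW}
S.~Hoory, N.~Linial, and A.~Wigderson, \emph{Expander graphs and their applications}, Bull. Amer. Math. Soc. \textbf{43} (2006), 439--561.

\bibitem{Jain}
V.~Jain, \emph{The sharp dimension bound in the Johnson--Lindenstrauss lemma}, arXiv:2608.13782, 2026.

\bibitem{JT}
V.~Jain and D.~Tu, \emph{On graphically local versions of metric embeddings}, arXiv:2608.15779, 2026.

\bibitem{JL}
W.~B. Johnson and J.~Lindenstrauss, \emph{Extensions of Lipschitz mappings into a Hilbert space}, Contemp. Math. \textbf{26} (1984), 189--206.

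\bibitem{LN}
K.~G. Larsen and J.~Nelson, \emph{Optimality of the Johnson--Lindenstrauss lemma}, Proc. 58th IEEE FOCS, 2017, pp.~633--638.

\bibitem{LRR}
A.~Levy, H.~Ramadas, and T.~Rothvoss, \emph{Deterministic discrepancy minimization via the multiplicative weight update method}, Proc. 19th IPCO, 2017, pp.~380--391.

\bibitem{LM}
S.~Lovett and R.~Meka, \emph{Constructive discrepancy minimization by walking on the edges}, SIAM J. Comput. \textbf{44} (2015), 1573--1582.

\bibitem{Nash}
J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. \textbf{60} (1954), 383--396.

\bibitem{Pataki}
G.~Pataki, \emph{On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues}, Math. Oper. Res. \textbf{23} (1998), 339--358.

\bibitem{SS}
G.~Schechtman and A.~Shraibman, \emph{Lower bounds for local versions of dimension reductions}, Discrete Comput. Geom. \textbf{41} (2009), 273--283.

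\bibitem{Schoenberg}
I.~J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. \textbf{44} (1938), 522--536.

\bibitem{SYZ}
A.~M.-C. So, Y.~Ye, and J.~Zhang, \emph{A unified theorem on SDP rank reduction}, Math. Oper. Res. \textbf{33} (2008), 910--920.

\end{thebibliography}

\end{document}
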